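\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large\bfseries An Integer Counterpart of Owen's Theorem:\\
The Welfare Cost of Core Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players who pool resources in a linear program can always share the optimal
value in a way that no subgroup blocks. With integer decisions they may have to
split into smaller coalitions, each with a nonempty Core. We determine how much
welfare this costs. With $n$ players, $m$ pooled resources and no player worth
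more than $P$, some exactly stable coalition structure loses only
$O(m^2P\log n)$, whatever the players' private constraints. The bound is tight
up to an absolute constant for every $m\ge2$, once $n$ exceeds a polynomial in
$m$. For players of arbitrary size, the worst ratio between optimal and optimal
stable welfare lies between $m+1$ and $6m+2$. In cooperative knapsack games this
ratio is at most $8$ under full pooling and at most $20$ for every pooling
parameter $\alpha\ge1/2$. The logarithmic bound is obtained by replacing Owen's
dual price vector with a probability distribution over prices, updated each time
a coalition is formed.
\end{abstract}

\section{Introduction}\label{s:intro}

Consider firms that pool a few resources, such as money, energy and storage, and
spend them on indivisible projects. Output is largest when all of them share one
pool. It may nevertheless be impossible to divide that output without some group
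preferring to leave. If no outside subsidy is available, the firms can respond
by forming several smaller pools that do hold together.

Formally, a cooperative game $(N,V)$ with $n=|N|$ players assigns a value $V(c)$
to each coalition $c\subseteq N$, with $V(\emptyset)=0$. Write
$v(s)=\sum_{i\in s}v_i$. We call $c$ \emph{stable} if its \emph{Core}
\[
 \{\,v\in\R^c:\ v(c)=V(c),\quad v(s)\ge V(s)\ \ \forall s\subseteq c\,\}
\]
is nonempty. A \emph{stable coalition structure} (SCS) is a partition of $N$
into stable coalitions. The welfare of a partition is the sum of the values of
its blocks. Singletons are stable, so an SCS exists. We write $W$ for the
largest welfare of an SCS.

When $V(c)$ is the value of a pooled linear program, \citet{owen} obtains a Core
payoff for $N$ from the dual prices, and so $W=V(N)$. \citet{lee} introduce
\emph{cooperative integer programming games} (CIPGs), where this argument is
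unavailable, and give algorithms for computing $W$. On their knapsack instances
stability costs almost nothing, while a three-player example loses one sixth of
the welfare. They give no general bound.

We ask three questions. What remains of Owen's theorem when decisions are
integer? How does the loss depend on the numbers of players and resources? Can
stability destroy almost all of the welfare?

\subsection{Literature Review}

One line of work characterizes when an optimization game has a nonempty Core
\citep{deng,du}. Another keeps the grand coalition and weakens the requirement.
\citet{ss} allow small violations of the Core inequalities in nonconvex markets,
and the Shapley--Folkman lemma bounds the effect of nonconvexity in terms of the
number of goods \citep{starr}. Stability can also be bought with a subsidy in
money \citep{caprara,bachrach} or in kind \citep{csaji}. A small subsidy does
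not by itself bound $V(N)-W$, since an arbitrarily small violation rules a
coalition out. In Example~\ref{ex:ratio} the subsidy is negligible and most of
the welfare is lost.

The closest existence results concern large games in which small groups are
effective. With finitely many player types and a bound on the size of useful
coalitions, suitable replicas have nonempty Cores, so only a bounded remainder
of players has to be set aside \citep{kaneko}. \citet{kw} allow approximate
types and approximately effective groups, and obtain approximate cores. In our
setting all players may differ, useful coalitions may be arbitrarily large, and
the Core inequalities must hold exactly.

Stability inside each block is used by \citet{guajardo} in collaborative
logistics. \citet{yang} calls it strong fission resistance and shows that it can
be incompatible with resistance to mergers. \citet{lee} list the combination of
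the two as an open direction.

Our potential function is the exponential-weights integral of online learning
\citep{cover,hazan}, and the harmonic sum arises as in greedy set covering
\citep{chvatal}. Lemma~\ref{lem:gibbs} collects known facts, and the proof of
Lemma~\ref{lem:sample} is a leave-one-out argument in the spirit of
\citet{gaertner}. Our use of the Steinitz lemma follows \citet{ew}.

\subsection{Contributions and Outline}

\begin{itemize}
\item \textbf{An integer counterpart of Owen's theorem.} With $m$ pooled
resources and players of size at most $P$, some SCS comes within
$O(m^2P\log n)$ of the convex relaxation of the grand coalition's program
(Theorem~\ref{thm:main}(i)). For bounded integer data the loss is independent of
$n$ (Corollary~\ref{cor:integer}).

\item \textbf{A matching lower bound.} The order $m^2P\log n$ is attained for
every $m\ge2$ (Theorem~\ref{thm:main}(ii)). The same quantity measures how
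nearly merge-proof an SCS can be made (Corollary~\ref{cor:merge}).

\item \textbf{Players of arbitrary size.} The worst ratio $V(N)/W$ is
$\Theta(m)$, for any number of players. It is bounded by a constant in the
knapsack games of \citet{lee}, and a constant bound also holds in their
restricted regime (Theorem~\ref{thm:ratio}).
\end{itemize}

Section~\ref{s:model} defines the games and states the results.
Sections~\ref{s:upper} and~\ref{s:lower} prove the two halves of
Theorem~\ref{thm:main}. Section~\ref{s:ratio} treats players of arbitrary size,
and Section~\ref{s:conclusion} concludes. One proof and one example are placed
in the e-companion.

\section{Games with Pooled Resources}\label{s:model}

A player's private program matters to the others only through the resources it
uses and the profit it earns, so we record just these.

\begin{definition}[Pooled game]
In a \emph{pooled game} with $m\ge1$ resources, player $i$ has a budget
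$b^i\in\R^m_+$ and a compact set $\mathcal P^i\subseteq\R^m_+\times\R_+$ of
\emph{plans}, containing the zero plan. A plan $(a,p)$ uses resources $a$ and
earns profit $p$. With $b(c)=\sum_{i\in c}b^i$,
\begin{equation}\label{eq:V}
 V(c)=\max\Bigl\{\sum_{i\in c}p^i:\ (a^i,p^i)\in\mathcal P^i\ \ \forall i\in c,
 \quad \sum_{i\in c}a^i\le b(c)\Bigr\}.
\end{equation}
\end{definition}

The main case is $\mathcal P^i=\{(A^ix,\,p^i\cdot x):x\in X^i\}$, where $X^i$ is
a bounded mixed-integer set with any number of variables and private
constraints. The resource allocation game of \citet{lee} under full pooling has
$m=1$. Every pooled game is nonnegative and superadditive, so the optimal
welfare is $V(N)$.

\subsection{Prices and the size of a player}

Let $L(c)$ be the value of \eqref{eq:V} when each $\mathcal P^i$ is replaced by
its convex hull. At prices $\lambda\in\R^m_+$, Owen's payoff to player $i$ is
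\[
 \varphi_i(\lambda)=\max_{(a,p)\in\mathcal P^i}\ \{p+\lambda\cdot(b^i-a)\}.
\]
Throughout, a function indexed by a coalition is the sum over its members, as in
$\varphi_c=\sum_{i\in c}\varphi_i$, unless it is defined otherwise. Lagrangian
duality gives $L(c)=\inf_{\lambda\ge0}\varphi_c(\lambda)$.

\begin{definition}[Size]
A strictly positive vector $\rho\in\R^m$ is a \emph{price cap} if every
$\varphi_c$ attains its infimum in the box $[0,\rho]$. The players have
\emph{size at most $P$} if, for some price cap $\rho$, the numbers $p$,
$\rho\cdot a$ and $\rho\cdot b^i$ are at most $P$ for all $i$ and all
$(a,p)\in\mathcal P^i$.
\end{definition}

A cap can be read from the data. Suppose $p\le\rho_ka_k$ for every plan with
$a_k>0$. When $\lambda_k\ge\rho_k$ no such plan beats the zero plan, so lowering
$\lambda_k$ to $\rho_k$ does not increase any $\varphi_i$. In a knapsack game,
for instance, the largest profit-to-weight ratio is a cap. On the benchmark
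family of \citet{lee}, $P$ is therefore bounded independently of $n$.

We use two elementary facts repeatedly. The first is the usual Shapley--Folkman
rounding.

\begin{lemma}[Rounding]\label{lem:round}
Give each $i\in c$ a convex combination of finitely many of its plans, each of
profit at most $p_{\max}$. Suppose the total use is at most $b(c)$ and the total
profit is $Z$. Then the weights can be changed, keeping feasibility and without
lowering the profit, so that at most $m$ players use more than one plan. In
particular $V(c)\ge Z-mp_{\max}$.
\end{lemma}

\begin{proof}
The linear program in the weights has $|c|+m$ rows. A basic optimal solution has
at most $|c|+m$ positive weights, and at least one for each player. Give the
zero plan to the at most $m$ players who have more than one.
\end{proof}

\begin{lemma}[Minimal coalitions are stable]\label{lem:minimal}
Let $y$ be any real vector, and let $c$ be inclusion-minimal among the nonempty
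coalitions with $V(c)\ge y(c)$. Then $c$ is stable.
\end{lemma}

\begin{proof}
Put $v_i=y_i+(V(c)-y(c))/|c|$. Then $v(c)=V(c)$, and $v(s)\ge y(s)>V(s)$ for
every nonempty $s\subsetneq c$.
\end{proof}

\subsection{The cost of stability}

Let $H_n=1+\frac12+\dots+\frac1n\le 1+\log n$.

\begin{theorem}[Additive cost]\label{thm:main}
There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] Every pooled game with $m$ resources and $n$ players of size at most
$P$ satisfies
\[
 V(N)-W\ \le\ L(N)-W\ \le\ C\,m^2PH_n .
\]
\item[(ii)] For all $m\ge2$, $n\ge m^C$ and $P>0$, there is such a game, with
finite plan sets, in which
\[
 V(N)-W\ \ge\ m^2PH_n/C .
\]
\end{itemize}
\end{theorem}

For fixed $m$ and $P$, exact stability thus costs $O(\log n/n)$ per player. By
comparison, Lemma~\ref{lem:round} shows that indivisibility alone costs
$L(N)-V(N)\le mP$ in total.

\begin{corollary}[Mergers]\label{cor:merge}
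In the setting of Theorem~\ref{thm:main}(i), there is an SCS in which no set of
blocks gains more than $Cm^2PH_n$ by merging. This is optimal up to a constant
factor for $m\ge2$ and $n\ge m^C$.
\end{corollary}

\begin{proof}
By superadditivity the largest gain comes from merging all blocks, and it equals
$V(N)$ minus the welfare of the partition.
\end{proof}

\begin{corollary}[Integer data]\label{cor:integer}
In the setting of Theorem~\ref{thm:main}(i), suppose that all budgets and all
resource vectors of plans lie in $\{0,\dots,\Delta\}^m$, with $\Delta\ge1$. Then
$L(N)-W=O(m^3P\log(2m\Delta))$, independently of $n$. For fixed $m\ge2$ the
order $P\log\Delta$ is optimal.
\end{corollary}

The next result needs no bound on size. It also covers the \emph{cooperative
knapsack game} of \citet{lee} with pooling parameter $\alpha\le1$. There each
player has a $0$--$1$ knapsack problem and budgets are pooled, but a coalition
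in which $k\ge2$ members have access to an item may take at most $\alpha k$
copies of it.

\begin{theorem}[Multiplicative cost]\label{thm:ratio}
Every pooled game satisfies $V(N)\le(6m+2)W$, and for no $m$ can the factor be
replaced by a number below $m+1$. In a cooperative knapsack game with
$\alpha\ge1/2$, every partition has welfare at most $20W$.
\end{theorem}

\section{Stable Structures with Logarithmic Loss}\label{s:upper}

The upper bound uses only that $V$ is close to a game defined by $m$ prices.

\begin{theorem}[Games close to a market]\label{thm:general}
Let $\Lambda\subset\R^m$ be compact and convex with nonempty interior, and let
$Q>0$ and $\gamma\ge0$. For each $i\in N$ let $\varphi_i$ be the maximum of a
compact family of affine functions, its \emph{pieces}, all of which map
$\Lambda$ into an interval $I_i$ of length $Q$. If a game $(N,V)$ satisfies
\[
 \min_\Lambda\varphi_c-\gamma\ \le\ V(c)\ \le\ \min_\Lambda\varphi_c
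 \qquad\forall c\subseteq N,
\]
then $W\ge\min_\Lambda\varphi_N-C_0\,m(\gamma+mQ)H_n$, where $C_0$ is an
absolute constant.
\end{theorem}

Theorem~\ref{thm:main}(i) follows with $\Lambda=[0,\rho]$, $I_i=[-P,2P]$ and, by
Lemma~\ref{lem:round}, $\gamma=mP$.

We form stable coalitions one at a time. The difficulty is that a coalition
which is nearly efficient itself may leave the other players with the wrong mix
of resources. We therefore judge it against a whole distribution of prices that
are nearly optimal for the players still present. In this section we assume the
hypotheses of Theorem~\ref{thm:general}, and all minima of functions are taken
over $\Lambda$.

\subsection{Distributions over prices}

For a continuous convex function $f$ on $\Lambda$ and $T>0$, the \emph{Gibbs
measure} of $f$ at temperature $T$ is the probability measure on $\Lambda$ with
density proportional to $e^{-f/T}$. It is log-concave.

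\begin{lemma}[Gibbs measures]\label{lem:gibbs}
Let $\E$ denote expectation under this measure, and put $G=f-\min f$.
\begin{itemize}
\item[(i)] $\E e^{\theta G/T}\le(1-\theta)^{-m}$ for $0\le\theta<1$, and
$\E G\le mT$.
\item[(ii)] There is an absolute constant $B\ge1$ such that
$\E e^{u|X|}\le2^{uB\E|X|}$ whenever $X$ is affine, $u\ge0$ and
$uB\,\E|X|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is standard; compare \citet{kalai}. Translate so that $0\in\Lambda$ and
$G(0)=0$. Then $(1-\theta)G(\lambda)\ge G((1-\theta)\lambda)$ and
$(1-\theta)\Lambda\subseteq\Lambda$. Hence
$\int_\Lambda e^{-(1-\theta)G/T}\le(1-\theta)^{-m}\int_\Lambda e^{-G/T}$, which
is the first claim. Jensen's inequality gives
$\theta\,\E G/T\le-m\log(1-\theta)$. Divide by $\theta$ and let $\theta\to0$.

(ii) Borell's lemma states that $(\E|X|^k)^{1/k}\le B_0k\,\E|X|$ for every
log-concave probability measure, affine $X$ and $k\ge1$, with $B_0$ absolute
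(\citealp{borell}; see \citealp[Section~2.4]{bgvv}). Expanding the exponential
gives $\E\exp(|X|/(B\,\E|X|))\le2$ for a suitable $B$ and $X\not\equiv0$.
Smaller exponents follow from Jensen's inequality.
\end{proof}

\subsection{Finding a coalition inside a random sample}

We look for the next coalition inside a sparse random sample, which limits the
harm its departure can do. Two lemmas show that the sample still contains a good
coalition. We write $\E_A$ for expectation over the sample.

\begin{lemma}[Sampling]\label{lem:sample}
Let $h_i\ge0$, $i\in R$, be continuous convex functions on $\Lambda$ with
$\max h_i-\min h_i\le Q$. Let $A$ contain each $i\in R$ independently with
probability $\varepsilon>0$. Then
\[
 \E_A\min h_A\ \ge\ \frac{\varepsilon}{e}\min h_R-mQ .
\]
\end{lemma}

\begin{proof}
Let $\nu_A$ be the Gibbs measure of $h_A$ at temperature $Q$, and write
$\nu_A(h)$ for the mean of $h$. Adding one function to $h_A$ changes the density
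by a factor of at most $e$, so $\nu_A(h_i)\le e\,\nu_{A\cup\{i\}}(h_i)$. The set
$A\cup\{i\}$ has the law of $A$ conditioned on $i\in A$. Therefore
\[
 \min h_R\le\E_A\sum_{i\in R}\nu_A(h_i)
 \le e\sum_{i\in R}\E_A\,\nu_{A\cup\{i\}}(h_i)
 =\frac e\varepsilon\,\E_A\,\nu_A(h_A).
\]
Finally, $\nu_A(h_A)\le\min h_A+mQ$ by Lemma~\ref{lem:gibbs}(i).
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Let $y_i\le\max I_i$ and $h_i=\max\{\varphi_i-y_i,0\}$. For every
$A\subseteq N$,
\[
 \max_{c\subseteq A}\ \{V(c)-y(c)\}\ \ge\ \min h_A-\gamma-(m+1)Q .
\]
\end{lemma}

\begin{proof}
Consider the affine functions $xk$, where $x\in[0,1]$ and $k$ is a convex
combination of pieces of $\varphi_i-y_i$. They form a compact convex set whose
pointwise maximum is $h_i$. By the minimax theorem we can choose one such
function $x_ik_i$ for each $i\in A$ so that $\sum_ix_ik_i\ge\min h_A$ throughout
$\Lambda$.

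The polytope $\{x'\in[0,1]^A:\sum_ix'_ik_i=\sum_ix_ik_i\}$ is cut out of the
cube by $m+1$ equations. A vertex $x'$ therefore has at most $m+1$ fractional
coordinates. Let $c$ be its support. Since $k_i\ge-Q$ on $\Lambda$,
\[
 \varphi_c-y(c)\ \ge\ \sum_{i\in c}k_i\ \ge\ \min h_A-(m+1)Q
 \qquad\text{on }\Lambda .
\]
Now use $V(c)\ge\min\varphi_c-\gamma$.
\end{proof}

\subsection{Removing one coalition}

With $B$ from Lemma~\ref{lem:gibbs}, fix
\[
 \Gamma=36(\gamma+mQ),\qquad T=96B\Gamma,\qquad K=384BmT,\qquad
 \varepsilon=\Gamma/K .
\]
Note that $\varepsilon\le1/(32Bm)$ and $2Q/T\le1/2$. The \emph{potential} of a
set $R\subseteq N$ is the smoothed dual value
\[
 \Phi(R)=-T\log\Bigl(\frac1{\operatorname{vol}\Lambda}
 \int_\Lambda e^{-\varphi_R(\lambda)/T}\,d\lambda\Bigr).
\]

\begin{proposition}[One step]\label{prop:step}
Every nonempty $R\subseteq N$ contains a nonempty stable coalition $c$ with
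\[
 \Phi(R)-\Phi(R\setminus c)\ \le\ V(c)+3BK\,\frac{|c|}{|R|}.
\]
\end{proposition}

\begin{proof}
Let $\E$ refer to the Gibbs measure of $\varphi_R$ at temperature $T$. Put
$\kappa=K/|R|$, and for $c\subseteq R$ define $\delta_c=\varphi_c-V(c)\ge0$.
Then
\[
 \Phi(R)-\Phi(R\setminus c)-V(c)=T\log\E e^{\delta_c/T},
\]
and we must make this at most $3B\kappa|c|$. If $\kappa>\Gamma$, any singleton
will do, because $\delta_{\{i\}}\le\gamma+Q\le\Gamma$. Assume from now on that
$\kappa\le\Gamma$.

\medskip\noindent\emph{Step 1: linear and curved parts.}
Let $\bar\lambda=\E\lambda\in\Lambda$, and let $\ell_i$ be a piece of
$\varphi_i$ that is active at $\bar\lambda$. Put
$X_i=\ell_i-\ell_i(\bar\lambda)$ and $\psi_i=\varphi_i-\ell_i$. Then $X_i$ is
affine with mean zero, $0\le\psi_i\le Q$, and
\begin{equation}\label{eq:split}
 \delta_c=\delta_c(\bar\lambda)+X_c+\psi_c .
\end{equation}
In particular $\max\{X_c,0\}\le\delta_c$. Taking means,
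\begin{equation}\label{eq:linear}
 \delta_c(\bar\lambda)\le\E\delta_c,\qquad \E|X_c|\le2\,\E\delta_c .
\end{equation}
The function $G=\varphi_R-\min\varphi_R$ splits in the same way, as
$G(\bar\lambda)+X_R+\psi_R$. Hence $\E|X_R|\le2\E G\le2mT$ and
$\psi_R\le G+|X_R|$. Put $u=1/(4BmT)$. Lemma~\ref{lem:gibbs} gives
$\E e^{2uG}\le(1-\frac1{2m})^{-m}\le2$ and $\E e^{2u|X_R|}\le2$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:curv}
 \E e^{u\psi_R}\le2 .
\end{equation}

\medskip\noindent\emph{Step 2: a sample has little curvature.}
Let $A$ contain each player of $R$ independently with probability $\varepsilon$.
Assign to each $i\in A$ the charge $\xi_i=\E[\psi_ie^{2\psi_A/T}]\ge0$. At any
fixed $\lambda$, independence gives
\[
 \E_A\sum_{i\in A}\psi_ie^{2\psi_A/T}
 =\sum_{i\in R}\varepsilon\psi_ie^{2\psi_i/T}
 \prod_{j\in R\setminus\{i\}}\bigl(1+\varepsilon(e^{2\psi_j/T}-1)\bigr)
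 \le2\varepsilon\,\psi_R\,e^{4\varepsilon\psi_R/T},
\]
where we used $e^x\le1+2x\le2$ for $0\le x\le1/2$. Now
$4\varepsilon/T\le u/2$ and $\psi_R\le(2/u)e^{u\psi_R/2}$, so \eqref{eq:curv}
yields
\begin{equation}\label{eq:charge}
 \E_A\,\xi(A)\le8\varepsilon/u=\Gamma/12 .
\end{equation}

\medskip\noindent\emph{Step 3: a sample contains a good coalition.}
Define $M(A)=\max_{c\subseteq A}\{\kappa|c|-\E\delta_c\}$. This is the left side
of Lemma~\ref{lem:select} for $y_i=\E\varphi_i-\kappa$. The corresponding
functions $h_i$ satisfy
$\min h_R\ge\min\varphi_R-\E\varphi_R+K\ge K-mT$. Lemmas~\ref{lem:sample}
and~\ref{lem:select} therefore give
\begin{equation}\label{eq:gain}
 \E_AM(A)\ \ge\ \frac\varepsilon e(K-mT)-\gamma-(2m+1)Q
 \ \ge\ \frac\Gamma3-\frac\Gamma{12}=\frac\Gamma4 .
\end{equation}
Let $Y=\kappa|A|$, so that $M(A)\le Y$. We have
$\E_AY^2\le\Gamma^2+\kappa\Gamma\le2\Gamma^2$, and hence
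$\E_A[Y\mathbf 1_{Y>24\Gamma}]\le\Gamma/12$. Together with \eqref{eq:charge} and
\eqref{eq:gain}, this shows that
\[
 M(A)-\xi(A)-Y\mathbf 1_{Y>24\Gamma}
\]
has positive mean. Fix a sample for which it is positive. Then $Y\le24\Gamma$
and $M(A)>\xi(A)$.

A coalition attaining $M(A)$ is thus nonempty and satisfies
$V(c)\ge\sum_{i\in c}(y_i+\xi_i)$. Choose a minimal nonempty $c\subseteq A$ with
this property. It is stable by Lemma~\ref{lem:minimal}, and
\begin{equation}\label{eq:good}
 \E\delta_c+\xi(c)\ \le\ \kappa|c|\ \le\ 24\Gamma=\frac T{4B}.
\end{equation}

\medskip\noindent\emph{Step 4: the change in potential.}
By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\[
 T\log\E e^{\delta_c/T}\le\delta_c(\bar\lambda)
 +\frac T2\log\E e^{2X_c/T}+\frac T2\log\E e^{2\psi_c/T}.
\]
The first term is at most $\E\delta_c$. By \eqref{eq:linear} and \eqref{eq:good}
we have $(2/T)B\,\E|X_c|\le1$, so Lemma~\ref{lem:gibbs}(ii) bounds the second
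term by $B\,\E|X_c|\le2B\,\E\delta_c$. The inequalities $\log z\le z-1$ and
$e^x-1\le xe^x$ bound the third by $\E[\psi_ce^{2\psi_c/T}]$, which is at most
$\xi(c)$ because $\psi_c\le\psi_A$. By \eqref{eq:good} the sum is at most
$3B\kappa|c|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Start from $R_1=N$. While $R_j$ is nonempty, take $c_j\subseteq R_j$ from
Proposition~\ref{prop:step} and put $R_{j+1}=R_j\setminus c_j$. The coalitions
$c_j$ form an SCS. Since $\Phi(\emptyset)=0$ and $\Phi(N)\ge\min\varphi_N$,
\[
 \sum_jV(c_j)\ \ge\ \Phi(N)-3BK\sum_j\frac{|R_j|-|R_{j+1}|}{|R_j|}
 \ \ge\ \min\varphi_N-3BKH_n .
\]
The number $3BK$ is an absolute constant times $m(\gamma+mQ)$.
\end{proof}

\section{A Matching Lower Bound}\label{s:lower}

The lower bound is a product of three factors. Every useful coalition wastes an
amount of order $m$. Order $m$ different kinds of coalition are needed to use up
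the players. Within each kind, stability permits only a sparse set of sizes,
which forces order $\log n$ blocks.

We measure waste by a \emph{deficit} $D(c)=w(c)-V(c)$, for a fixed vector $w$. A
\emph{fractional partition} of $c$ is a family of weights $\mu_s\ge0$,
$s\subseteq c$, with $\sum_{s\ni i}\mu_s=1$ for all $i\in c$. Summing the Core
inequalities shows that
\begin{equation}\label{eq:balanced}
 c\text{ stable}\quad\Longrightarrow\quad\sum_s\mu_sD(s)\ge D(c)
 \ \text{ for every fractional partition $\mu$ of $c$}.
\end{equation}
Unused resources, and players with no budget and only the zero plan, change
neither $V(N)$ nor $W$. Scaling all profits scales both the size and the loss.
It therefore suffices to use at most $m$ resources and at most $n$ players of
size at most $5$.

\subsection{Two resources}\label{ss:two}

Let $\Sigma$ be the set of integers at most $n$ of the form $2^j$ or
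$3\cdot2^j$. For every real $t\in[2,n]$, some $\sigma\in\Sigma$ satisfies
$2t/3<\sigma\le t$. The number of ones in binary notation is subadditive, so an
integer with $k$ ones is not a sum of fewer than $k/2$ members of $\Sigma$.

Put $\eta=1/(4n)$. An \emph{operator} has budget $(1,1)$, the zero plan, and the
following plans:
\[
\begin{array}{lll}
 \text{regular:}&\text{use }(1+\eta,\ 1-\eta),&\text{profit }2;\\[2pt]
 \text{leading, for }\sigma\in\Sigma:&
 \text{use }(1-(\sigma-1)\eta,\ 1+(\sigma-1)\eta),&\text{profit }1.
\end{array}
\]
Consider $x\ge1$ operators. Every nonzero plan uses two units in total. If
nobody is idle, both budgets must therefore be met exactly, which happens if and
only if the parameters $\sigma$ of the leaders sum to $x$. One idle operator and
$x-1$ regular ones are always feasible. Hence the value is
\begin{equation}\label{eq:gadget}
 2x-1\ \text{ if }x\in\Sigma,\qquad 2x-2\ \text{ otherwise.}
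\end{equation}

At prices $(2/(1+\eta),0)$ no plan earns more than its resources cost, so the
dual value is $2x/(1+\eta)$. This is optimal, since in the relaxation everyone
can run the regular plan at level $1/(1+\eta)$. Thus $(2,2)$ is a price cap, and
the size is at most $4$.

With $w_i=2$, the deficit is $1$ if $x\in\Sigma$ and $2$ otherwise. If
$x\notin\Sigma$, choose $\sigma\in\Sigma$ with $2x/3<\sigma<x$. The uniform
fractional partition into subsets of size $\sigma$ has total deficit
$x/\sigma<2$. By \eqref{eq:balanced}, only sizes in $\Sigma$ can be stable. An
SCS of $2^k-1$ operators therefore has at least $k/2$ blocks, and
\begin{equation}\label{eq:two}
 V(N)-W\ge k/2-2 .
\end{equation}
Taking $k=\lfloor\log_2(n+1)\rfloor$ proves Theorem~\ref{thm:main}(ii) for
$2\le m<12$.

\subsection{Many resources}

Let $q=\lfloor m/6\rfloor\ge2$ and $F=5q+1$. There are $q$ types of operators
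and $q$ types of \emph{sponsors}. A coalition is described by its count vector
$x\in\mathbb Z_+^{2q}$, with $x_g$ operators of type $g$ and $x_{q+l}$ sponsors
of type $l$. We write $|x|$ for the sum of the coordinates. For $l=1,\dots,q$,
let $f_l$ be the count vector with one operator of each type, five sponsors of
type $l$, and four sponsors of each other type. Thus $|f_l|=F$. Define the
linear map
\[
 \omega(x)=\sum_{l=1}^qx_{q+l}\,(l,\ q^2-l^2)\in\R^2_+ .
\]
The game has $6q$ resources, in three groups.
\begin{itemize}
\item \emph{Membership.} There is one resource for each of the $2q$ types, and
every player owns one unit of the resource of its type. Besides the zero plan, a
sponsor has one plan for each $l$. It uses $f_l$ of these resources and earns
$1/F$.
\item \emph{Operation.} The operators of type $g$ have their own pair of
resources, with the budgets and plans of Section~\ref{ss:two}, modified as
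follows.
\item \emph{Permits.} For each $g$ there is one more pair of resources. A
sponsor of type $l$ owns $(l,q^2-l^2)$ of each of these $q$ pairs. The leading
plans of type $g$ are indexed by pairs $(\sigma,l)$, and plan $(\sigma,l)$ also
uses $\sigma\,\omega(f_l)$ of permit pair $g$.
\end{itemize}

The coalition program and its dual split into a membership part and one part for
each $g$. Membership prices can be capped at $1/F$ by the rule of
Section~\ref{s:model}. In part $g$, the primal and dual solutions of
Section~\ref{ss:two} remain optimal with permits priced at zero. We may
therefore cap the operation prices at $2$ and the permit prices at an
arbitrarily small positive number. The players then have size at most $5$.

Say that type $g$ \emph{passes} at $x$ if $x_g\in\Sigma$ and
$\omega(x)\ge x_g\,\omega(f_l)$ for some $l$. Let $d_g(x)$ be $0$ if $x_g=0$,
$1$ if $g$ passes, and $2$ otherwise. For each $x$ fix a decomposition
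\[
 x=\sum_lt_lf_l+z,\qquad t\in\mathbb Z_+^q,\quad z\in\mathbb Z_+^{2q},
\]
that maximizes $\tau=\sum_lt_l$. There are at least $\tau$ sponsors to carry out
these $\tau$ plans. Arguing as for \eqref{eq:gadget}, we get
$V(x)=\tau/F+\sum_g(2x_g-d_g(x))$. Take $w_i=1/F^2$ for sponsors and
$w_i=2+1/F^2$ for operators. Then
\begin{equation}\label{eq:deficit}
 D(x)=\frac{|z|}{F^2}+\sum_{g=1}^qd_g(x).
\end{equation}

\begin{proposition}[Shape of stable coalitions]\label{prop:shape}
If $x$ is stable, then at least one of the following holds:
\begin{itemize}
\item[(a)] $\|t\|_\infty\le4q^2F^2D(x)$;
\item[(b)] $D(x)\ge q$, and $\|t-\sigma e_l\|_\infty\le4q^2F^2D(x)$ for some
$\sigma\in\Sigma$ and some unit vector $e_l$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose (a) fails. Then $\tau>16F^2D(x)\ge16|z|$. In particular $\tau\ge1$, so
every type is present, $D(x)\ge q$ and $\tau>16$.

\emph{Some type passes.} Otherwise $D(x)=|z|/F^2+2q$. Choose $\sigma\in\Sigma$
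with $8\tau/15<\sigma\le4\tau/5$. The coalition has at least $\tau$ operators
and $4\tau$ sponsors of each type, so $\sigma f_l\le x$ for all $l$. Moreover
$D(\sigma f_l)=q$.

For each $l$, spread weight $t_l/\sigma$ uniformly over the subcoalitions with
count vector $\sigma f_l$. For each of the $2q$ types $j$, put weight
$z_j/x_j\le z_j/\tau$ on the set of all members of type $j$, whose deficit is at
most $x_j/F^2+2$. A member of type $j$ receives total weight
$(\sum_lt_lf_l+z)_j/x_j=1$, so this is a fractional partition. Its total deficit
is at most
\[
 \frac\tau\sigma\,q+\frac{|z|}{F^2}+\frac{2|z|}\tau
 \ <\ \frac{15}8q+\frac{|z|}{F^2}+\frac18\ \le\ D(x),
\]
contrary to \eqref{eq:balanced}.

\emph{Passing forces (b).} Let $g$ pass with index $l$, and put
$\zeta(\cdot)=(2l,1)\cdot\omega(\cdot)$. A sponsor of type $j$ contributes
$q^2+l^2-(j-l)^2\in[0,2q^2]$ to $\zeta$. Hence
$\zeta(f_j)=\zeta(f_l)-(j-l)^2$. Since $x_g=\tau+z_g$,
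\[
 \tau\,\zeta(f_l)\le x_g\,\zeta(f_l)\le\zeta(x)
 \le\tau\,\zeta(f_l)-\sum_jt_j(j-l)^2+2q^2|z| .
\]
Thus $\sum_{j\ne l}t_j\le2q^2|z|$ and $0\le x_g-t_l\le3q^2|z|$. As
$|z|\le F^2D(x)$, statement (b) holds with $\sigma=x_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $m\ge12$]
Put $k=\lfloor\log_{16}(n/(qF))\rfloor$. If $n\ge m^C$ with $C$ large enough,
then
\[
 k\ge4,\qquad k\ge\tfrac14\log n,\qquad 3q^4F^2k\le4^{k-1}.
\]
Let $n_0=1+4+\dots+4^{2k-1}$, and let $N$ have count vector $n_0\sum_lf_l$. It
has $qFn_0\le n$ players, and $D(N)\le2q$.

We claim that every SCS has total deficit $D^*\ge q^2k/2$. Suppose not. Let
$t^*$ and $z^*$ be the sums of the vectors $t$ and $z$ over its blocks, so that
$|z^*|\le F^2D^*$ and
\[
 \sum_lt^*_lf_l+z^*=n_0\sum_lf_l .
\]
Subtracting four times coordinate $1$ from coordinate $q+l$ gives
$t^*_l-n_0=4z^*_1-z^*_{q+l}$. Hence
$|t^*_l-n_0|\le4F^2D^*\le q^2F^2D^*$.

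Attach a pair $(\sigma,l)$ from Proposition~\ref{prop:shape}(b) to each block
that violates (a). Let $S_l$ be the sum of the numbers $\sigma$ over the blocks
with index $l$. The proposition gives $|S_l-t^*_l|\le4q^2F^2D^*$, and so
\[
 |S_l-n_0|\le5q^2F^2D^*\le3q^4F^2k\le4^{k-1}.
\]
The residue of $n_0$ modulo $4^k$ is $(4^k-1)/3$. A change of at most $4^{k-1}$
keeps this residue in $[0,4^k)$ and leaves the $k$ highest ones of $n_0$ intact.
Thus $S_l$ has at least $k$ ones, and at least $k/2$ blocks have index $l$. This
holds for all $q$ indices, and each such block has deficit at least $q$. All
deficits are nonnegative, so $D^*\ge q^2k/2$, a contradiction.

It follows that $V(N)-W\ge q^2k/2-2q\ge q^2k/4$, which is of order $m^2\log n$.
\end{proof}

\section{Players of Arbitrary Size}\label{s:ratio}

Theorem~\ref{thm:main} says little when one player holds much of the budget or
the profit. In that case we apply Lemma~\ref{lem:minimal} with a single fixed
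vector, chosen so that a coalition must earn a large value before it can remove
much of either. We allow for coalition policies that forbid some solutions of
\eqref{eq:V}.

\begin{proposition}[Restricted policies]\label{prop:ratio}
Let $V$ be a pooled game and $0<\theta\le1$. Let $V'$ be a game in which every
$V'(c)$ is the profit of some feasible solution of \eqref{eq:V} and
$V'(c)\ge\theta V(c)$. Let $W'$ be the largest welfare of an SCS of $V'$. Then
the welfare under $V'$ of every partition is at most
$\bigl((4m+2)/\theta+2m\bigr)W'$.
\end{proposition}

\begin{proof}
Let $\mu$ be a fractional partition of $N$ that maximizes
$Z=\sum_c\mu_cV'(c)$. It suffices to bound $Z$. An optimal dual solution $v$
satisfies $v(c)\ge V'(c)$ for all $c$, with equality when $\mu_c>0$. Every
coalition in the support of $\mu$ is therefore stable. Completing it with
singletons shows that its value is at most $W'$.

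For each such $c$, fix feasible plans with total profit $V'(c)$. Each of these
plans earns at most $W'$. Let $(\bar a^i,\bar p_i)$ be the $\mu$-average of the
plans of player $i$. Then $\bar p(N)=Z$ and $\sum_i\bar a^i\le b(N)$. Ignoring
resources with $b_k(N)=0$, which none of these plans uses, put
\[
 y_i=\beta\Bigl(\bar p_i+Z\sum_k\frac{b^i_k}{b_k(N)}\Bigr),
 \qquad\beta=\frac\theta{2m+2}.
\]
Thus $y(N)\le\theta Z/2$.

Repeatedly remove a minimal nonempty coalition with $V'(c)\ge y(c)$, until none
is left. Let $U$ be the set of removed players, $R=N\setminus U$ and $Y=y(U)$.
Lemma~\ref{lem:minimal} gives $Y\le W'$. The stopping rule gives
$V'(R)\le y(R)\le\theta Z/2-Y$.

Let $t\in[0,1]$ be the least number with $b(U)\le t\,b(N)$. By the choice of
$y$, we have $\bar p(U)+tZ\le Y/\beta$. The mixtures $(1-t)(\bar a^i,\bar p_i)$,
$i\in R$, fit within $b(R)$, and their total profit is
$(1-t)(Z-\bar p(U))\ge Z-Y/\beta$. By Lemma~\ref{lem:round},
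\[
 \theta Z/2-Y\ \ge\ V'(R)\ \ge\ \theta\,(Z-Y/\beta-mW').
\]
Hence $\theta Z/2\le(2m+1)Y+\theta mW'\le(2m+1+\theta m)W'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Taking $V'=V$ and $\theta=1$ gives the factor $6m+2$. The lower bound is
Example~\ref{ex:ratio}. For the knapsack game with $\alpha\ge1/2$, start from an
optimal solution under full pooling. For each item available to $k\ge2$ members,
keep only the $\lfloor\alpha k\rfloor$ most profitable of the chosen copies, or
all of them if there are fewer. Since $\lfloor\alpha k\rfloor\ge k/3$, at least
a third of the profit remains. Proposition~\ref{prop:ratio} with $m=1$ and
$\theta=1/3$ gives the factor $20$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

In integer production games, exact Core stability can be restored by
partitioning the players, and the worst-case loss has order $m^2P\log n$ for
$m\ge2$ and large $n$. Without any bound on the size of players, an SCS retains
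a share of the optimal welfare of order $1/m$. Neither guarantee depends on the
complexity of the private programs.

Some questions remain. For a single resource we have the upper bound
$O(P\log n)$ but no lower bound that grows with $n$, and the multiplicative cost
lies between $2$ and $8$. The additive theorem assumes full pooling, and its
constant is far too large to account for experiments with thirty players. The
coalitions in Proposition~\ref{prop:step} are found by maximizing
$V(c)-y(c)$ over subsets, which is the separation problem of \citet{lee}. We
make no claim about running time, and it would be useful to know whether this
construction gives a practical warm start for their algorithm.

\begin{thebibliography}{99}\small

\bibitem[Bachrach et~al.(2018)]{bachrach}
Y.~Bachrach, E.~Elkind, E.~Malizia, R.~Meir, D.~Pasechnik, J.~S. Rosenschein,
J.~Rothe, and M.~Zuckerman. Bounds on the cost of stabilizing a cooperative
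game. \emph{J. Artificial Intelligence Res.}, 63:987--1023, 2018.

\bibitem[Borell(1974)]{borell}
C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.},
12:239--252, 1974.

\bibitem[Brazitikos et~al.(2014)]{bgvv}
S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou.
\emph{Geometry of Isotropic Convex Bodies}. Amer. Math. Soc., 2014.

\bibitem[Caprara and Letchford(2010)]{caprara}
A.~Caprara and A.~N. Letchford. New techniques for cost sharing in combinatorial
optimization games. \emph{Math. Programming}, 124:93--118, 2010.

\bibitem[Chv\'atal(1979)]{chvatal}
V.~Chv\'atal. A greedy heuristic for the set-covering problem.
\emph{Math. Oper. Res.}, 4:233--235, 1979.

\bibitem[Cover(1991)]{cover}
T.~M. Cover. Universal portfolios. \emph{Math. Finance}, 1:1--29, 1991.

\bibitem[Cs\'aji and Nguyen(2026)]{csaji}
G.~Cs\'aji and T.~Nguyen. Core-stable kidney exchange via altruistic donors.
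arXiv:2602.10725, 2026.

\bibitem[Deng et~al.(1999)]{deng}
X.~Deng, T.~Ibaraki, and H.~Nagamochi. Algorithmic aspects of the core of
combinatorial optimization games. \emph{Math. Oper. Res.}, 24:751--766, 1999.

\bibitem[Du et~al.(2026)]{du}
D.~Du, Q.~Fang, B.~Liu, T.~Lu, and C.~Wu. Full characterization of core for
nonlinear optimization games. arXiv:2601.13124, 2026.

\bibitem[Eisenbrand and Weismantel(2020)]{ew}
F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for
integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms},
16(1), 2020.

\bibitem[G\"artner and Welzl(2001)]{gaertner}
B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in
geometric optimization. \emph{Discrete Comput. Geom.}, 25:569--590, 2001.

\bibitem[Grinberg and Sevast'yanov(1980)]{gs}
V.~S. Grinberg and S.~V. Sevast'yanov. Value of the Steinitz constant.
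\emph{Funct. Anal. Appl.}, 14:125--126, 1980.

\bibitem[Guajardo and R\"onnqvist(2015)]{guajardo}
M.~Guajardo and M.~R\"onnqvist. Operations research models for coalition
structure in collaborative logistics. \emph{Eur. J. Oper. Res.}, 240:147--159,
2015.

\bibitem[Hazan et~al.(2007)]{hazan}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online
convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Kalai and Vempala(2006)]{kalai}
A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization.
\emph{Math. Oper. Res.}, 31:253--266, 2006.

\bibitem[Kaneko and Wooders(1982)]{kaneko}
M.~Kaneko and M.~H. Wooders. Cores of partitioning games.
\emph{Math. Social Sci.}, 3:313--327, 1982.

\bibitem[Kovalenkov and Wooders(2003)]{kw}
A.~Kovalenkov and M.~Wooders. Approximate cores of games and economies with
clubs. \emph{J. Econom. Theory}, 110:87--120, 2003.

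\bibitem[Lee et~al.(2026)]{lee}
H.~Lee, R.~Hildebrand, and \.I.~E. B\"uy\"uktahtak{\i}n. Cooperative integer
programming games: Core stability and optimal coalition structures.
arXiv:2609.11116, 2026.

\bibitem[Owen(1975)]{owen}
G.~Owen. On the core of linear production games. \emph{Math. Programming},
9:358--370, 1975.

\bibitem[Shapley and Shubik(1966)]{ss}
L.~S. Shapley and M.~Shubik. Quasi-cores in a monetary economy with nonconvex
preferences. \emph{Econometrica}, 34:805--827, 1966.

\bibitem[Starr(1969)]{starr}
R.~M. Starr. Quasi-equilibria in markets with non-convex preferences.
\emph{Econometrica}, 37:25--38, 1969.

\bibitem[Yang(2023)]{yang}
J.~Yang. Partition-based stability of coalitional games. arXiv:2304.10651, 2023.

\end{thebibliography}

\clearpage
\begin{center}{\large\bfseries E-Companion}\end{center}
\section*{EC.1\quad Omitted Proofs and Examples}

\begin{example}[The ratio can approach $m+1$]\label{ex:ratio}
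Each resource has $M\ge2$ suppliers, who own one unit of it each and have only
the zero plan. There are also owners $0,1,\dots,m$, each with $1/(m+2)$ units of
resource $1$. Owner $k$ has an item of profit $1$. Item $0$ uses one unit of
every resource. Item $k\ge1$ uses $M$ units of resource $k$ and one unit of
every other resource. Owner $0$ has a second, large item, which uses $b(N)$ and
has profit $Z$, where
\[
 1\le Z<Z^*:=\frac{(m+1)M}{M+m}.
\]
No two items fit together within $b(N)$, and only $N$ can afford the large item.
Hence $V(N)=Z$, and every other partition has welfare at most $1$.

For each $k$, form a coalition from owner $k$, all suppliers of resource $k$ if
$k\ge1$, and one uniformly random supplier of every other resource. It has value
$1$. Give this random coalition total weight $M/(M+m)$. Each player is then
covered with weight at most $1$. Core payoffs are nonnegative, so any Core
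payoff of $N$ would sum to at least $Z^*$. Thus $N$ is unstable and $W\le1$.
Letting $Z\to Z^*$ and $M\to\infty$ gives the ratio $m+1$.

Paying $1/(M+m)$ to every supplier, $1/(M+m)$ to each owner $k\ge1$ and
$M/(M+m)$ to owner $0$ satisfies all Core inequalities at total cost $m+1$. The
subsidy needed to stabilize $N$ therefore tends to zero.
\end{example}

\begin{proof}[Proof of Corollary~\ref{cor:integer}]
Let $\lambda$ minimize $\varphi_N$. By Lemma~\ref{lem:round}, there is an
optimal solution $(a^i,p^i)_{i\in N}$ for $L(N)$ in which all but at most $m$
players use a single plan. Call those using a single plan \emph{pure}, and put
$r^i=a^i-b^i$. By complementary slackness,
$\varphi_i(\lambda)=p^i-\lambda\cdot r^i$, and every resource that is not
exhausted has price zero.

The vectors $r^i$ of the pure players are integral, and their sum is at most
$m\Delta$ in each coordinate. If coordinate $k$ of this sum is below $-m\Delta$,
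then resource $k$ is not exhausted and $\lambda_k=0$. In that case raise
negative entries $r^i_k$ of pure players, one unit at a time, until the sum is
$-m\Delta$. Afterwards we still have
\[
 r^i\ge a^i-b^i,\qquad\|r^i\|_\infty\le\Delta,\qquad\sum_{i\in N}r^i\le0,\qquad
 \varphi_i(\lambda)=p^i-\lambda\cdot r^i .
\]

Repeatedly remove a nonempty set $c$ of pure players with $\sum_{i\in c}r^i=0$.
Its plans are feasible for $c$ and earn $\varphi_c(\lambda)$. Since
$V(s)\le\varphi_s(\lambda)$ for all $s$, they are optimal, and the payoffs
$\varphi_i(\lambda)$ lie in the Core of $c$. Let $R$ be the set left at the end.
The restriction of our solution to $R$ is feasible in the relaxation, so $L(R)$
plus the values of the removed coalitions is at least $L(N)$.

The Steinitz lemma states that vectors in $\R^m$ of norm at most $\Delta$ and
with sum zero can be ordered so that every partial sum has norm at most
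$m\Delta$, for any norm \citep{gs}. The vectors of the pure players in $R$ have
a sum of maximum norm at most $m\Delta$. Add $m$ auxiliary integer vectors of
norm at most $\Delta$ to cancel it, and apply the lemma. The auxiliary vectors
cut the ordering into at most $m+1$ runs. Within a run the partial sums are
distinct, because no zero-sum set remains. Hence
\[
 |R|\le m+(m+1)(2m\Delta+1)^m .
\]
Applying Theorem~\ref{thm:main}(i) to the game on $R$ proves the upper bound.

For the lower bound, multiply all resource quantities in Section~\ref{ss:two} by
$4n$. The data become integers of size at most $5n$, the size of the players is
unchanged, and \eqref{eq:two} applies.
\end{proof}

\end{document}
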